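# Can Gradient Ascent on an Approximated IR Measure Sort a List?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framework of Qin, Liu and Li smooths an information retrieval (IR) measure by evaluating its discount at approximate, non-integer positions. The measure prescribes the discount only at the integers, so there are many surrogates that all become exact as the scores separate. We ask whether gradient ascent on any of them reliably sorts the documents of one query.

With free scores, the gradient flow never decreases the true measure. For the standard ApproxNDCG, we determine the rankings at which it ends, for almost every start and up to boundary cases. The worst case of their NDCG is exactly a constant κ = 0.5562…, for every scaling constant.

Our main result is that a better interpolation cannot remove the wrong rankings. On lists of seven or more documents, every twice continuously differentiable extension of the NDCG discount with negative slope and finitely many zeros of its second derivative has a misordered strict local maximum. This covers every analytic extension with negative slope. For three documents there is an analytic extension without such maxima. Finally, we modify the position function so that the flow sorts from every start.

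## 1 Introduction

This paper concerns the approximation framework of Qin, Liu and Li [9]. The framework replaces the position of a document by a sum of logistic functions, substitutes the result into an IR measure, and applies gradient ascent. Its authors showed that the surrogate is close to the measure when the scores are well separated. Three matters are not settled by such a bound.

First, a step that improves the surrogate might damage the measure.

Second, the surrogate is not concave, and it is not known which rankings its local maxima represent.

Third, the substitution hides a choice. NDCG specifies the discount at positions 1, 2, 3, …, whereas the surrogate needs it at positions such as 1.37. Any smooth curve through the same values gives an error bound of the same form. It is natural to hope that a well-chosen curve would remove the bad local maxima.

We address these matters as follows.

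- For any such curve, the gradient flow on the scores of a query never creates an inversion.
- For the standard curve, the final ranking is governed by the *derivative* of the discount. We find the exact worst case of its NDCG.
- Under a mild regularity assumption, bad local maxima can be avoided only if the discount sequence is concave away from the ends of the list. The NDCG discount is strictly convex, so no such curve works.
- Averaging the position function over a random threshold removes the obstruction.

Section 2 reviews earlier work. Section 3 studies the gradient flow, and Section 4 states the impossibility theorem. Section 5 gives the modified surrogate, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

### 2.1 The Approximation Framework

Consider a query with $n$ documents. Document $i$ has a score $s_i$ and a gain $g_i\ge0$, usually $2^{r_i}-1$ for a relevance grade $r_i$. The gains are not all zero. If $\pi_i$ is the position of document $i$, then $\mathrm{DCG}=\sum_i g_id_{\pi_i}$, and NDCG is DCG divided by its maximum over rankings. The standard discount is $d_k=1/\log_2(1+k)$.

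With $\sigma(x)=1/(1+e^{-x})$, the approximate position in [9] is

$$p_i(s)=1+\sum_{j\ne i}\sigma\big(\alpha(s_j-s_i)\big).$$

We call $\varphi\in C^2[1,n]$ an *extension* of the discount if $\varphi(k)=d_k$ at the integers and $w=-\varphi'$ is positive. It defines the surrogate

$$F(s)=T_g(p(s)),\qquad T_g(p)=\sum_i g_i\varphi(p_i).\tag{1}$$

Up to normalization, ApproxNDCG is the case $\varphi(t)=1/\log_2(1+t)$, which we call the *standard extension*.

Let $P$ be the permutahedron, the convex hull of the permutations of $(1,\dots,n)$. We use two classical facts.

- The map $s\mapsto p(s)$ is a bijection from scores modulo translation onto the relative interior of $P$. This is the solvability theorem for the Bradley–Terry equations [17].
- A nondecreasing vector lies in $P$ exactly when $\sum_{i\le k}(p_i-i)\ge0$ for all $k$, with equality at $k=n$ [11].

### 2.2 Optimization of Ranking Surrogates

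Convex surrogates can be consistent for NDCG [13], but they do not approximate its value. For surrogates that do, local optima are a recognized difficulty. Ustimenko and Prokhorenkova [16] obtain global convergence by using random smoothing and Langevin noise. Qiu et al. [10] prove convergence to stationary points of a hinge-based NDCG surrogate, and use a warm start against bad local optima. Ramzi et al. [12] illustrate defects in the gradient of sigmoid-smoothed average precision. Oosterhuis et al. [8] redesign the weight beyond a cutoff to avoid vanishing gradients.

We know of no earlier description of the rankings at which ApproxNDCG ends, and of no result that ranges over the possible extensions.

### 2.3 Gradient Dynamics

Brockett [2] showed that a gradient flow can sort a list. For choosing a single item, softmax gradient ascent with free scores is globally convergent [7]. With features, softmax attention can converge to locally optimal selections [15]. The failures found here already occur with free scores. Our exclusion of saddles uses the cone argument behind the stable manifold theorem, in the spirit of [6].

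## 3 What the Gradient Method Achieves

We study the limit of small learning rates, with the scores themselves as parameters:

$$\dot s=\nabla F(s).\tag{2}$$

Every ranking is then available, so any failure is due to the surrogate. Changing $\alpha$ or normalizing $F$ only rescales scores and time. We therefore take $\alpha=1$.

Appendix B.1 shows that

$$\dot s_i=\sum_{j\ne i}W_{ij}(u_i-u_j),\qquad W_{ij}=\sigma'(s_i-s_j),\qquad u_i=g_iw(p_i).\tag{3}$$

We call $u_i$ the *pull* of document $i$. An *inversion* is a pair with $s_i>s_j$ and $g_i<g_j$.

### 3.1 Surrogate Ascent vs. True Ascent

**Theorem 1.** *For every extension and every start, the flow (2) never creates an inversion. Documents with different gains are tied at only finitely many times. Outside these times the true NDCG is nondecreasing, and the ranking is eventually constant.*

The theorem needs no accuracy assumption. It also lets us speak of the *final ranking*. We write $g_{(k)}$ for the gain at position $k$ of a ranking.

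### 3.2 Final Ranking vs. Ideal Ranking

**Theorem 2.** *(a) If $\varphi''>0$, then for almost every start the final ranking satisfies*

$$g_{(k)}\,w(k)\ \ge\ g_{(k+1)}\,w(k+1),\qquad 1\le k<n.\tag{4}$$

*(b) For any extension, suppose that a ranking satisfies (4), strictly whenever $g_{(k)}>0$. Then it is the final ranking for a nonempty open set of starts, up to the order of the documents with zero gain.*

Thus a better document can remain below a worse one if the ratio of their gains is less than $w(k)/w(k+1)$.

For the standard extension, $1/w(k)$ is proportional to $h_k=(k+1)\ln^2(k+1)$. Define

$$\kappa_m=\frac{\sum_{k=1}^m h_k/\ln(k+1)}{\sum_{k=1}^m h_k/\ln(m+2-k)},\qquad \kappa=\kappa_{15}=0.5562\ldots$$

**Theorem 3.** *For ApproxNDCG, for all $n$ and all gains, the final ranking has NDCG at least $\kappa$ for almost every start. For every $n\ge15$ and $\epsilon>0$, there are gains and a nonempty open set of starts for which it has NDCG below $\kappa+\epsilon$.*

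### 3.3 Remarks

- The proof of Theorem 2(a) shows that the approximate positions of the documents with positive gain become exact. The approximation error therefore tends to zero even when the final ranking is wrong.
- Arbitrary gain vectors arise from noisy labels. If exactly one document is relevant, and it is document $i$ with probability $g_i$, then the expected surrogate is (1).

## 4 General Extensions

### 4.1 Traps

A *trap* of $\varphi$ consists of gains $g$ and a strict local maximum $p$ of $T_g$ on $P$, such that $p_i<p_j$ and $g_i<g_j$ for some $i,j$.

To see what a trap does, take a small closed ball around $p$ in $P$. The points of the ball at which $T_g$ exceeds its maximum on the boundary form a neighborhood of $p$. No continuous path along which $T_g$ is nondecreasing can leave this neighborhood. The neighborhood corresponds to a nonempty open set of scores, all with the same inversion. Hence a trap defeats every continuous ascent method that enters it, however the scores are parameterized.

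Convex extensions offer little improvement on Theorem 3.

**Proposition 4.** *Let $n\ge10$. For every convex extension of the NDCG discount, there are gains and a nonempty open set of starts for which the final NDCG is below $0.61$.*

### 4.2 Impossibility

A non-convex extension has more freedom. For example, it can have the same slope at every integer, so that only ideal rankings satisfy (4). Our main theorem says that traps then appear elsewhere in $P$.

Call $\varphi$ *regular* if $\varphi''$ has finitely many zeros. Every non-affine analytic extension is regular, as is every $C^2$ spline without a straight piece.

**Theorem 5.** *If a regular extension has no trap, then*

$$d_{k-1}+d_{k+1}\le 2d_k\qquad\text{for all }4\le k\le n-3.$$

*In particular, for $n\ge7$, every regular extension of the NDCG discount has a trap.*

The same conclusion holds for the reciprocal discount $1/k$ and for geometric discounts. Moreover, a strictly decreasing positive sequence cannot be eventually concave. So *every* positive analytic function on $[1,\infty)$ with negative derivative has traps on all sufficiently long lists. This includes the surrogates of Precision@$k$ and NDCG@$k$ obtained by smoothing the truncation with a logistic function.

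The idea of the proof is to give all documents the same gain. For a strictly convex discount, the point where they all tie is worse than a vertex of $P$. The maximizers therefore put the documents in some arbitrary order. If such a maximizer is isolated, a small change of the gains makes that order wrong without removing the maximum. The difficulty is that a carefully chosen extension can have a continuum of maximizers joining all the orders. Part (b) of the next theorem shows that this really occurs.

**Theorem 6.** *(a) A concave extension has no trap, and its flow reaches an ideal ranking in finite time from every start.*

*(b) For $n=3$, the NDCG discount has an extension of the form $A-t/4-B\cos\pi t$, and this extension has no trap.*

## 5 An Approximation That Always Sorts

Let $N(y)=\sum_j\sigma(s_j-y)$ be a smooth count of the documents above a threshold $y$. Since $p_i=N(s_i)+\frac12$, the framework evaluates this count at the document's own score. We instead average over thresholds near that score.

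Let $d_1>\dots>d_n$. Choose a smooth $\psi$ on $[0,n]$ with $\psi'<0$ and $\int_{k-1}^k\psi=d_k$ for all $k$. Set

$$D_i(s)=\int_{\mathbb R}\sigma'(y-s_i)\,\psi(N(y))\,dy,\qquad \widetilde F(s)=\sum_i g_iD_i(s).\tag{5}$$

The ingredients are familiar. Smooth counts of this kind are used to set thresholds in soft top-$k$ and sorting layers [1, 14], and averaging over perturbed scores is the idea behind SoftRank [5] and StochasticRank [16].

**Theorem 7.** *Such a $\psi$ exists. If all scores differ by at least $\delta>0$, then*

$$|D_i(\alpha s)-d_{\pi_i}|\le\|\psi'\|_\infty\,(n-1)(1+\alpha\delta)e^{-\alpha\delta}.$$

*For all gains and every start, the gradient flow of $\widetilde F$ never creates an inversion and reaches an ideal ranking in finite time.*

The reason is that the gradient again has the form (3), but the pull of a document is now exactly its gain. Thus the obstruction in Theorem 5 comes from the form (1), and not from smooth approximation as such.

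## 6 Examples

### 6.1 Graded Judgments

Table 1 lists the thresholds in (4) for the standard extension. They decrease with $k$, because $x\ln^2x$ is log-concave.

Table 1: Gain ratios that ApproxNDCG can leave inverted

| positions | 1, 2 | 2, 3 | 3, 4 | 4, 5 |
|---|---|---|---|---|
| $w(k)/w(k+1)$ | 3.768 | 2.123 | 1.685 | 1.487 |

With five grades, the positive gains are 1, 3, 7 and 15. Adjacent grades have ratios between $15/7\approx2.143$ and 3, and all other ratios of a larger gain to a smaller one are at least 5. By Theorem 2, exactly one kind of error persists on a set of starts of positive measure. The first position holds a relevant document one grade below the best, and the rest of the list is sorted.

### 6.2 A Linear Ranker Started at Zero

Take three documents with grades $1,2,0$ and feature vectors $(2,0)$, $(1,\epsilon)$, $(0,0)$. Run gradient flow for ApproxNDCG on the weights $\theta$ of a linear ranker, starting at $\theta=0$.

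The point $(1,2,3)$ is a trap, since $w(1)>3w(2)>0$. If $\epsilon=0$, then $p_2=2$ for all $\theta$, and $p_1$ has a negative derivative in $\theta_1$. Hence $\theta_1\to\infty$, and the flow enters the neighborhood of Section 4.1 in finite time.

By continuous dependence on $\epsilon$, the same holds for all small $\epsilon>0$. The NDCG then stays at about $0.797$ forever, although $\theta=(1,2/\epsilon)$ ranks perfectly. This happens for every $\alpha$.

## 7 Conclusions and Future Work

With free scores, ascent of an approximated measure is also ascent of the true measure. It can nevertheless end at a wrong ranking, and no regular extension of the NDCG discount prevents this on lists of seven or more documents. Averaging over the threshold does prevent it.

Several issues remain.

- Theorem 5 does not cover extensions whose second derivative has infinitely many zeros, or lists of four to six documents.
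- For non-convex extensions, we have not bounded from below the NDCG lost at the worst trap.
- Our convergence results concern gradient flow with free scores. We have not tested the surrogate (5) on data.

## A Proofs

### A.1 Proof of Theorem 1

We treat $F$ and $\widetilde F$ together. By Appendix B, each is bounded, has bounded first and second derivatives, and has a gradient of the form $\sum_jW_{ij}(u_i-u_j)$ with the following properties.

- The pulls $u_i$ are bounded and $W$ is symmetric.
- $W_{ij}$ lies between two positive constant multiples of $E(s_i-s_j)$. Here $E(x)=e^{-|x|}$ for $F$, and $E(x)=(1+|x|)e^{-|x|}$ for $\widetilde F$.
- If $s_i=s_j$, then $W_{il}=W_{jl}$ for $l\ne i,j$, and $u_i-u_j$ has the sign of $g_i-g_j$.

When $s_i=s_j$, we have

$$\dot s_i-\dot s_j=(u_i-u_j)\Big(2W_{ij}+\sum_{l\ne i,j}W_{il}\Big).$$

If $g_i>g_j$, it follows that $s_i-s_j$ has at most one zero and crosses it upward. If $g_i=g_j$, the hyperplane $s_i=s_j$ is invariant, so the sign of $s_i-s_j$ never changes.

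The ranking therefore changes finitely often. At each change, every tied group emerges in decreasing order of gain, and all other comparisons are unchanged. By the rearrangement inequality [3], DCG does not decrease. □

**Lemma 8.** *Number the documents in their final order. Then $W_{ij}(u_i-u_j)\to0$ for all $i\ne j$, and $\limsup_{t\to\infty}(u_k-u_{k+1})\ge0$ for all $k<n$.*

*Proof.* The objective is bounded, so $\int\|\dot s\|^2dt<\infty$. Since $\ddot s$ is bounded, $\dot s\to0$. Hence

$$\sum_{i<j}W_{ij}(u_i-u_j)^2=\langle u,\dot s\rangle\to0,$$

which gives the first claim.

Suppose that $u_k-u_{k+1}\le-c<0$ for all large $t$. Then $W_{k,k+1}\to0$, so $s_k-s_{k+1}\to\infty$. The sum of the scores is conserved, and we may take it to be zero. Then

$$S:=\sum_{i\le k}s_i=\frac1n\sum_{i\le k<j}(s_i-s_j)\to\infty.$$

On the other hand,

$$\dot S=\sum_{i\le k<j}W_{ij}\big[(u_i-u_k)+(u_k-u_{k+1})+(u_{k+1}-u_j)\big].$$

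For $x,y\ge0$ we have $E(x+y)\le E(x)E(y)$, and $E\le1$. Thus, for $i<k<j$,

$$W_{ij}|u_i-u_k|\le C\,W_{k,k+1}W_{ik}|u_i-u_k|=o(W_{k,k+1}).$$

The third terms are bounded in the same way. So $\dot S\le(-c+o(1))W_{k,k+1}<0$ for large $t$, a contradiction. □

### A.2 Proof of Theorem 2

(a) Number the documents in their final order. Call a gap $s_k-s_{k+1}$ *active* if $g_k+g_{k+1}>0$.

*The active gaps converge in $[0,\infty]$.* Take a sequence of times tending to infinity along which all gaps converge. The infinite limits divide the documents into clusters, and by Lemma 8 the limiting pull is constant on each cluster. So the gains in a cluster are all zero or all positive.

In a positive cluster occupying the positions $I$, the limits satisfy $g_iw(p_i)=\lambda$ for some $\lambda$, and $\sum_{i\in I}(p_i-i)=0$. Since $w$ is strictly decreasing, this system has at most one solution. The solution determines the gaps inside the cluster, by Section 2.1. The vector of active gaps therefore has finitely many possible limit points. Its set of limit points is connected, so it converges.

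*For almost every start, all these limits are infinite.* Fix one of the finitely many orders and possible limits with a finite active gap. Differentiating (3) gives

$$\nabla^2F=\sum_ig_i\varphi''(p_i)\nabla p_i\nabla p_i^{\top}+\sum_{i<j}\sigma''(s_i-s_j)(u_i-u_j)(e_i-e_j)(e_i-e_j)^{\top}.$$

As the active gaps approach their limits, the second sum tends to zero, and the first tends to a nonzero positive semidefinite matrix $H$. This convergence is uniform in the inactive gaps.

Let $\mu$ be the least positive eigenvalue of $H$. Let $U$ be the convex set of scores in the given order whose active gaps lie in small intervals around their limits, where an infinite limit gets a half-line. Choose the intervals so that $\|\nabla^2F-H\|\le\mu/8$ on $U$.

The difference $z$ of two trajectories that stay in $U$ satisfies $\dot z=(H+R(t))z$ with $\|R\|\le\mu/8$. Write $z=z_++z_0$ along the range and kernel of $H$. While $\|z_+\|>\|z_0\|$, the norm $\|z_+\|$ grows at rate at least $\frac34\mu\|z_+\|$, and $\|z_0\|$ grows at rate at most $\frac14\mu\|z_+\|$. The inequality would therefore persist, and $z$ would grow exponentially. This is impossible because the velocities are bounded.

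Hence the points whose trajectories stay in $U$ lie on a Lipschitz graph over a subset of $\ker H$, and form a null set. The flow maps at integer times are diffeomorphisms, so the starts that eventually stay in $U$ also form a null set.

For all other starts $u_k\to g_kw(k)$, and Lemma 8 gives (4).

(b) Number the documents by the given ranking, and let the first $m$ have positive gain. On $P$, the function $T_g$ depends only on

$$y_k=\sum_{i\le k}(p_i-i)\ge0,\qquad k\le\min(m,n-1).$$

At $y=0$ its partial derivatives are $g_{k+1}w(k+1)-g_kw(k)<0$. So $y=0$ is a strict local maximum in these variables, and an ascending path that starts with $y$ small enough keeps $y$ small. Then $p_i$ stays close to $i$ for $i\le m$, and $p_j\ge m+1-y_m$ for $j>m$. □

### A.3 Proofs of Theorem 3 and Proposition 4

A gain sequence satisfying (4) is a nonnegative combination of the sequences $(h_1,\dots,h_m,0,\dots,0)$, whose NDCG values are $\kappa_m$. DCG is linear in the gains, and ideal DCG is sublinear. So the NDCG of the combination is at least $\inf_m\kappa_m$. Each of these sequences can be perturbed to satisfy the hypothesis of Theorem 2(b). It remains to prove that $\kappa_m\ge\kappa_{15}$ for all $m$.

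Direct evaluation gives the following rounded values.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_m$ | 1 | .76776 | .67823 | .63253 | .60583 | .58898 | .57786 | .57032 |

| $m$ | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_m$ | .56515 | .56160 | .55922 | .55768 | .55678 | .55635 | .55628 | .55650 |

Let $A_m$ and $B_m$ be the numerator and denominator of $\kappa_m$, and put $G_m=A_m-\kappa B_m$. Let $\Delta$ denote the backward difference. The same evaluation gives $G_{15}=0$, $G_{16}>0$ and $\Delta^2G_{16}>0.17$. We show that $\Delta^2G_m>0$ for all $m\ge17$.

Put $Q(x)=x\ln^2x$, $b_k=1/\ln(k+1)$, $\ell=\ln m$, and $h_k=0$ for $k\le0$. Then

$$\Delta^3B_m=\sum_{i=1}^m(\Delta^3h_i)\,b_{m+1-i}.$$

Since $Q'''\le0$ on $[1,\infty)$, we have $\Delta^3h_i\le0$ for $i\ge3$. Let $c=b_{m-1}-b_m$, so that $c\ge1/Q(m+1)$. By convexity, $b_{m+1-i}\ge b_{m-1}+(i-2)c$, with equality for $i=1,2$. Summation by parts gives

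$$\Delta^3B_m\le b_{m-1}\Delta^2h_m-c\big[\Delta h_m-(m-1)\Delta^2h_m\big].$$

Moreover, $\Delta^2h_m\le Q''(m-1)\le2(\ell+1)/(m-1)$ and $\Delta h_m\ge Q'(m)=\ell^2+2\ell$. Hence $\Delta^3B_m\le L(m)/m$, where

$$L(m)=\frac{2m}{m-1}\Big(1+\frac1\ell\Big)-\frac m{m+1}\Big(1-\frac2{\ell^2}\Big)\Big(\frac{\ell}{\ln(m+1)}\Big)^2.$$

Each factor of the first term decreases with $m$, and each factor of the subtracted term increases. So $L$ is decreasing. We have $\kappa L(17)<1.221$, $\kappa L(25)<1.098$ and $\kappa L(40)<1$.

Finally, $\Delta^3A_m$ is the central second difference of $x\ln x$ at $m$, which is at least $1/m$. Therefore

$$\Delta^2G_m>0.17-0.221\ln\tfrac{24}{16}-0.098\ln\tfrac{39}{24}>0.03.$$

This proves Theorem 3.

For Proposition 4, put $c_k=d_k-d_{k+1}$. Convexity gives $c_k\le w(k)\le c_{k-1}$ whenever these terms are defined. Take $g_k=1/w(k)$ for $k\le10$, and zero afterwards. The coefficient $d_k-0.61\,d_{11-k}$ is positive for $k\le8$ and negative for $k=9,10$. Using $g_k\le1/c_k$ in the first case and $g_k\ge1/c_{k-1}$ in the second, we obtain

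$$\sum_{k\le10}g_k(d_k-0.61\,d_{11-k})<30.8-32.6<0.$$

So this ranking has less than $0.61$ times the DCG obtained by reversing its first ten documents. Perturb the gains slightly and apply Theorem 2(b). □

### A.4 Proof of Theorem 5

A *window* is an interval $I$ of integers in $[1,n]$. Let $P(I)$ be the convex hull of its permutations, with coordinates indexed by $I$. A point is *sorted* if its coordinates are nondecreasing.

For a sorted $p\in P(I)$, the cut after $k$ is *tight* if $\sum_{i\in I,\,i\le k}(p_i-i)=0$. In that case $p_k\le k$ and $p_{k+1}\ge k+1$. The tight cuts divide $I$ into *blocks*, and they are the only active inequalities of $P(I)$ at $p$.

We use two elementary facts.

**(F1)** At a sorted local maximum of $T_g$, the pulls $g_iw(p_i)$ are constant on each block and nonincreasing in $i$. These are the first-order conditions.

**(F2)** On any compact set, $T_g$ has a unique maximizer for almost every $g$. Indeed, $\max T_g$ is convex in $g$, hence differentiable almost everywhere [4]. Every maximizer $p$ supplies the subgradient $(\varphi(p_i))_i$, and $\varphi$ is injective.

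Call $p$ a *stable block* on $I$ if it lies in the relative interior of $P(I)$ and is a strict local maximum for the gains $1/w(p_i)$. Every single integer is a stable block. So is every relative interior point with $w'(p_i)>0$ for all $i$, by the second derivative test. By (F1), a strict local maximum for positive gains restricts to a stable block on each of its blocks.

**Lemma 9.** *An extension has no trap if and only if the following holds.*

**(L)** *If $x<y$ are coordinates of one stable block, or of stable blocks on disjoint windows, then $w(x)\le w(y)$.*

*In that case there is no trap on any $P(I)$.*

*Proof.* Suppose that (L) fails. Add single integers to obtain stable blocks on a partition $I_1,\dots,I_q$ of $[1,n]$ into consecutive windows. Let $p$ be their concatenation. Put $g_i=\lambda_l/w(p_i)$ on $I_l$, where $\lambda_1>\dots>\lambda_q>0$.

Let $p'\in P$ be near $p$, with slack $y_l\ge0$ at the cut after $I_l$. For each $l<q$, subtract $y_l$ from a coordinate in $I_l$ and add it to a coordinate in $I_{l+1}$. The result lies in $\prod_lP(I_l)$, because the blocks are relative interior points. This operation increases $T_g$ by

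$$\sum_ly_l\big(\lambda_l-\lambda_{l+1}+o(1)\big).$$

Since $p$ is a strict local maximum on the product, it is one on $P$. If the $\lambda_l$ are nearly equal, the failure of (L) makes it a trap.

Conversely, assume (L) and consider a trap on some $P(I)$. Applying (F2) on a small ball, we may perturb it to a trap with positive gains. If $p_i<p_j$, then (F1) gives $g_iw(p_i)\ge g_jw(p_j)$, and (L) gives $w(p_i)\le w(p_j)$. So $g_i\ge g_j$, a contradiction. □

From now on, $\varphi$ is regular and has no trap. Regularity implies that $w$ takes each value finitely often.

**Lemma 10.** *Let $g$ be positive and nonincreasing on $I$. Let $Z$ be a nonempty set that is open and closed in the set of sorted global maximizers of $T_g$. If $g_i=g_{i+1}$, then some $p\in Z$ has $p_i=p_{i+1}$.*

*Proof.* Suppose not. Sorting is continuous, and by rearrangement it maps maximizers to maximizers. Let $Z'$ consist of the maximizers whose sorted version lies in $Z$ and for which $\max_{j\le i}p_j<\min_{j>i}p_j$. Replacing $<$ by $\le$ defines the same set. So $Z'$ is open and closed among all maximizers, and it contains $Z$.

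Choose a compact neighborhood of $Z'$ that contains no other maximizer and on which $p_i<p_{i+1}$. For $g'$ near $g$, the maximum of $T_{g'}$ on this neighborhood is not attained on its boundary. By (F2), we can choose $g'$ so that the maximizer is unique and $g'_i<g'_{i+1}$. This is a trap on $P(I)$, contrary to Lemma 9. □

Let $M(I)$ be the maximum of $\sum_i\varphi(p_i)$ on $P(I)$, and let $K(I)$ be the set of maximizers. The *center* of $P(I)$ is the point whose coordinates all equal the midpoint of $I$.

**Lemma 11.** *Split $I$ into consecutive windows $I_1,I_2$ of sizes $m_1,m_2\ge2$. Then at least one of the following holds.*

*(A) $M(I)=M(I_1)+M(I_2)$.*

*(B) The center lies in $K(I)$, and $w'>0$ on a punctured neighborhood of the midpoint of $I$.*

*Proof.* Assume that (A) fails, and let $k=\max I_1$. Give gain $\gamma>1$ to $I_1$ and gain 1 to $I_2$. Let $K_\gamma$ be the set of sorted maximizers. For $\gamma$ near 1, the cut after $k$ is not tight anywhere on $K_\gamma$, since otherwise a limit as $\gamma\downarrow1$ would give (A).

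The maximum value is convex in $\gamma$. We consider only those $\gamma$ at which it is differentiable. Then $\sum_{I_1}\varphi(p_i)$ is constant on $K_\gamma$, and hence so is $\sum_{I_2}\varphi(p_i)$.

*Step 1: the pull at $k$ is locally constant on $K_\gamma$.* Let $p\in K_\gamma$. By (F1), $\gamma w(p_k)=w(p_{k+1})$, so $p_k<p_{k+1}$. For $p'\in K_\gamma$ near $p$, form the two hybrids

$$(p'|_{I_1},\,p|_{I_2})\qquad\text{and}\qquad(p|_{I_1},\,p'|_{I_2}).$$

Both are sorted, and $T_g$ takes its maximum value at both. Their coordinate sums average to $\sum_{i\in I}i$.

Suppose that one of the sums is too large by some $\epsilon>0$. Subtract $\epsilon$ from coordinate $k+1$ of that hybrid. The result is still sorted, because $\epsilon$ is small. Each of its prefix sums is the corresponding prefix sum of $p$ or of $p'$, so it lies in $P(I)$. Its value exceeds the maximum, which is absurd.

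Thus both hybrids have the correct sum and belong to $K_\gamma$. Applying (F1) to the first gives $\gamma w(p'_k)=w(p_{k+1})=\gamma w(p_k)$.

*Step 2: each point of $K_\gamma$ consists of two ties.* Let $B$ and $B'$ be the blocks of $p$ and $p'$ that contain $k$. Both also contain $k+1$. Since $p'$ is near $p$, every cut that is tight for $p'$ is tight for $p$.

For $i\in B'$, Step 1 gives $g_iw(p'_i)=\gamma w(p_k)$. This equation has finitely many solutions $p'_i$, so $p'_i=p_i$ once $p'$ is close enough to $p$. Thus $p$ and $p'$ agree on $B'$, and it follows that $B'=B$.

The pair $(B,p|_B)$ is therefore locally constant on $K_\gamma$. Apply Lemma 10 to the set on which it takes a given value. If $B\ne I$, one end of $B$ is a tight cut between two equal gains, which the lemma forbids. So $B=I$ and the set is $\{p\}$. The lemma now shows that $p$ equals a constant $a_\gamma$ on $I_1$ and a constant $b_\gamma$ on $I_2$.

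This point is a relative interior maximum, and each tie has at least two members. The first- and second-order conditions give

$$\gamma w(a_\gamma)=w(b_\gamma),\qquad w'(a_\gamma)\ge0,\qquad w'(b_\gamma)\ge0.\tag{6}$$

*Step 3: the two ties merge as $\gamma\downarrow1$.* Along a subsequence, $(a_\gamma,b_\gamma)\to(a,b)$. The limit defines a point of $K(I)$, with $a\le b$ and $w(a)=w(b)$.

Adding the optimality inequalities for the gains $\gamma$ and 1 gives $\varphi(a_\gamma)\ge\varphi(a)$. Equality would imply $a_\gamma=a$ and $b_\gamma=b$, contrary to (6). So $a_\gamma<a$ and $b_\gamma>b$. By (6) and regularity, $w'>0$ just to the left of $a$ and just to the right of $b$. If $a=b$, we obtain (B).

Suppose that $a<b$. Moving the ties to $a+m_2x$ and $b-m_1x$ stays in $P(I)$ for small $x>0$. The derivative of $\sum\varphi(p_i)$ along this move is

$$m_1m_2\big[w(b-m_1x)-w(a+m_2x)\big].$$

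If $w'$ were negative both just to the right of $a$ and just to the left of $b$, this would be positive, contradicting maximality. So $w'$ is positive on at least one of these two sides.

Suppose that it is positive just to the right of $a$. Fix a small $x\in(0,\frac12)$, and replace two of the coordinates $a_\gamma$ by $a_\gamma-x$ and $a_\gamma+x$. The new point is still in the relative interior, because every cut inside a tie has slack at least $\frac12$. For $\gamma$ near 1, $w'$ is positive at all its coordinates, so it is a stable block. But $a_\gamma+x<b_\gamma$, while

$$w(a_\gamma+x)\to w(a+x)>w(a)=\lim w(b_\gamma).$$

This contradicts (L). If instead $w'$ is positive just to the left of $b$, split two of the coordinates $b_\gamma$ in the same way. Then $a_\gamma<b_\gamma-x$ and $w(a_\gamma)>w(b_\gamma-x)$, again contradicting (L). □

*Proof of Theorem 5.* Let

$$I_-=\{k-3,k-2\},\qquad I_0=\{k-1,k,k+1\},\qquad I_+=\{k+2,k+3\},$$

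and let $I$ be their union. By (F2), some point of $K(I_-)$ is a limit of strict maximizers for gains tending to $(1,1)$. Let $x_-$ be one of its coordinates. Then $x_-$ is a limit of coordinates of stable blocks inside $I_-$. Define $x_+$ in the same way for $I_+$. By (L),

$$w(x_-)\le w(x_+).\tag{7}$$

Apply Lemma 11 to the split of $I$ into $I_-$ and $I_0\cup I_+$. In case (B), compare the center with the point $(k-1,k,k,k,k,k,k+1)\in P(I)$. This gives the desired inequality. So assume case (A).

Now apply Lemma 11 to the split of $I_0\cup I_+$ into $I_0$ and $I_+$. Suppose that (B) holds. Any point of $K(I_-)$ followed by five copies of $k+1$ then lies in $K(I)$, so (F1) gives $w(x_-)\ge w(k+1)$. Near the center of $P(I_0\cup I_+)$ there is a point with no coordinate equal to $k+1$. It is a stable block, and it has a coordinate $y<k+1$ with $w(y)<w(k+1)$. But (L) gives $w(x_-)\le w(y)$, a contradiction. Hence

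$$M(I)=M(I_-)+M(I_0)+M(I_+).$$

It follows that $K(I_-)\times K(I_0)\times K(I_+)\subseteq K(I)$. By (F1), every coordinate $z$ of every point of $K(I_0)$ satisfies

$$w(x_-)\ge w(z)\ge w(x_+).$$

By (7), all these values are equal, so $K(I_0)$ is finite. Lemma 10, applied to a single sorted point of $K(I_0)$, shows that this point is $(k,k,k)$. Therefore $3d_k\ge d_{k-1}+d_k+d_{k+1}$. □

### A.5 Proof of Theorem 6

(a) Here $w$ is nondecreasing, so (L) holds. If the final ranking had $g_k<g_{k+1}$, then eventually

$$u_k-u_{k+1}\le(g_k-g_{k+1})\min w<0,$$

contrary to Lemma 8.

(b) Take $A+B=5/4$ and $A-B=\frac12+1/\log_23$. Then $\varphi(k)=d_k$ for $k=1,2,3$, and

$$w(t)=\tfrac14+a\sin\pi(t-1),\qquad a=\pi B\approx0.187<\tfrac14.$$

Since $w(1)=w(2)=w(3)$, condition (L) holds if there are no stable blocks of size two or three.

On each unit interval, $w$ is symmetric about the midpoint. A stable block of size two would therefore have equal gains, and $T_g$ would be constant on its segment. So there is no such block.

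Let $p$ be a sorted stable block of size three. Then $p_2\in(\frac32,\frac52)$, so $w'(p_2)<0$. The second-order condition is

$$\sum_i\frac{w'(p_i)}{w(p_i)}v_i^2\ge0\qquad\text{whenever }\sum_iv_i=0.$$

It forces $w'(p_1)>0$ and $w'(p_3)>0$. Hence $p=(1+x,\,2-x+y,\,3-y)$ with $x,y\in(0,\frac12)$.

Put $f_i=w(p_i)/|w'(p_i)|$. The choice $v=(f_1,-f_1-f_3,f_3)$ gives $f_1+f_3\le f_2$. This says that

$$J(x)+J(-y)\le J(x-y),\qquad J(z)=\frac{\frac14+a\sin\pi z}{\cos\pi z}.$$

But $J$ is positive and convex on $(-\frac12,\frac12)$, being a positive combination of the functions $\tan(\frac\pi4\pm\frac{\pi z}2)$. Since $-y<x-y<x$, we have $J(x-y)\le\max\{J(x),J(-y)\}$, a contradiction. □

### A.6 Proof of Theorem 7

The vectors $(\int_{k-1}^k\psi)_k$, over all smooth $\psi$ with $\psi'<0$, form a convex set. Approximating step functions shows that its closure contains every nonincreasing vector. A convex set contains the interior of its closure, so this set contains $(d_k)_k$.

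For the error bound we may take $\alpha=1$. In the integral for $D_i$, replace $\sigma(s_j-y)$ by $\mathbf 1\{s_j>s_i\}$ for each $j\ne i$. The substitution $v=\sigma(s_i-y)$ turns the integral into

$$\int_0^1\psi(\pi_i-1+v)\,dv=d_{\pi_i}.$$

Each replacement changes the integral by at most $\|\psi'\|_\infty\,\mathbb E\,\sigma(\xi-\delta)$, where $\xi$ has density $\sigma'$. Since $\Pr(\xi>x)\le e^{-x}$,

$$\mathbb E\,\sigma(\xi-\delta)\le\mathbb E\min\{1,e^{\xi-\delta}\}\le\int_0^1\min\{1,e^{-\delta}/v\}\,dv=(1+\delta)e^{-\delta}.$$

Finally, by Appendix B.2, Section A.1 applies with $u=g$. No inversion is created, and Lemma 8 gives $g_k\ge g_{k+1}$ in the final ranking. □

## B Gradient Derivation

### B.1 Gradient of $F$

For $j\ne i$ we have $\partial p_j/\partial s_i=\sigma'(s_i-s_j)=W_{ij}$, and $\partial p_i/\partial s_i=-\sum_{j\ne i}W_{ij}$. Since $\partial T_g/\partial p_j=-u_j$, the chain rule gives (3).

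The properties listed in Section A.1 follow from $\frac14e^{-|x|}\le\sigma'(x)\le e^{-|x|}$, from $\varphi\in C^2[1,n]$, and from the fact that equal scores have equal approximate positions.

### B.2 Gradient of $\widetilde F$

For $j\ne i$, differentiation under the integral gives $\partial D_j/\partial s_i=-W_{ij}$, where now

$$W_{ij}=\int_{\mathbb R}\sigma'(y-s_i)\,\sigma'(y-s_j)\,|\psi'(N(y))|\,dy.$$

Each $D_i$ is invariant under a common translation of the scores, so $\partial D_i/\partial s_i=\sum_{j\ne i}W_{ij}$. Hence

$$\frac{\partial\widetilde F}{\partial s_i}=\sum_{j\ne i}W_{ij}(g_i-g_j).$$

The factor $|\psi'|$ lies between two positive constants, and the convolution of $e^{-|x|}$ with itself is $(1+|x|)e^{-|x|}$. This gives the required bounds on $W_{ij}$. The second derivatives of $\widetilde F$ are bounded because $|\sigma''|\le\sigma'$ and $\psi''$ is bounded.
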